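# The Exceptional Set in Hierarchical Universal Coding of Arbitrarily Varying Sources

Claude

*Autonomous unpublished manuscript*

**Abstract—Feder and Merhav showed that a lossless code can save $t$ nats over a mixture code only on a set of sources of prior weight at most $e^{-t}$, and they applied this to the type classes of an arbitrarily varying source. We find the true order of this exceptional set. Suppose that the letter probabilities and the state frequencies are bounded away from zero. Then the largest fraction of a type class on which a code can beat the entropy of the corresponding memoryless source by $t$ nats is $e^{-nR(t/n)}/\sqrt t$, within constant factors. Here $n$ is the block length and $R$ is the information bottleneck rate function. The estimate is uniform over $t\ge1$, provided that $t/n$ stays a fixed distance below the mutual information between state and output.**

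**This sharpens the converse for two-stage mixtures. If the output distributions of the states are also linearly independent, then for fixed $t$ and large $n$ one code attains the order of the new bound in all these classes at once. For memoryless priors on the states we also allow zero letter probabilities and prove a dichotomy. The supremum of the exceptional weight over codes and block lengths has order either $e^{-t/\eta}$ or $e^{-t/\eta}/\sqrt t$, where $\eta>0$ is the strong data processing constant, and a single-letter condition decides which.**

*Index Terms*—Universal coding, strong converse, arbitrarily varying sources, mixtures, information bottleneck, strong data processing, exact asymptotics.

## I. Introduction

A lower bound on universal coding redundancy cannot hold for every source in a class, because a code can be tailored to any one of them. Strong converse theorems therefore exempt a set of sources and bound its size. Rissanen [14] did this for smooth parametric families, and Merhav and Feder [12] for general classes under the capacity-achieving prior. Feder and Merhav [9] then treated arbitrary priors: the sources on which a code saves $t$ nats over the mixture code have weight at most $e^{-t}$. They extended this to two-stage mixtures over a hierarchy of classes.

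The example studied most closely in [9] is the arbitrarily varying source (AVS), in which an unknown state sequence drives a known memoryless channel. The classes are the type classes of the state sequences. The conclusion is that, for most state sequences of type $w$, one can do essentially no better than if the states were drawn independently from $w$. We ask how far the word "most" can be strengthened.

A partial answer follows from the conditional entropy bound of Witsenhausen and Wyner [17] and Ahlswede and Körner [2]. For $d+1$ states, it bounds the exceptional fraction of a type class by $O(n^{d/2}e^{-nR_w(t/n)})$, where $R_w$ is the rate function of the information bottleneck [16]. This identifies the exponent when $t$ is proportional to $n$. It is vacuous, however, when $t$ is a constant or a small multiple of $\ln n$, and $\ln n$ is the scale of the second-order term in [9]. For a memoryless prior, the tensorization theorem of Ahlswede and Gács [1] (see also [3], [11]) gives the bound $e^{-t/\eta_w}$, where $\eta_w$ is the strong data processing constant.

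Our main result is that the largest exceptional fraction of a type class has order

$$\frac{e^{-nR_w(t/n)}}{\sqrt t}. \tag{1}$$

We assume here that the letter probabilities and state frequencies are bounded away from zero, that $t\ge 1$, and that $t/n$ stays away from its largest possible value. Thus the entropy bound can be improved by the factor $n^{d/2}\sqrt t$, and by no more. We derive a matching statement for two-stage mixtures. For memoryless priors, we determine exactly which sources, with or without zero probabilities, have the factor $1/\sqrt t$.

For sums of independent variables, such a factor is familiar from Bahadur and Ranga Rao [4] and Talagrand [15]. The difficulty here is that a code may depend arbitrarily on the past. It could stop taking risks as soon as its saving reaches $t$, and such stopping removes the factor from martingale tail bounds. We therefore replace the saving on each letter by its mean given the current state and the past outputs. The resulting sum still has an exponential supermartingale, but the encoder cannot observe it. Given the entire output, it is a sum of independent variables, and a local estimate applies.

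Several other lines of work are related. Recursive exponential tilting appears in Oohama's strong converse for coding with a helper [13]. Liu [10] obtained second-order converses for that problem, at the scale $\sqrt n$, by working on type classes. In Gaussian space, Borell's theorem [5] identifies the extremal sets under noise; the discrete version in [6] has an additive error term. Eldan and Lee [7] proved, up to a lower-order factor, the Gaussian case of Talagrand's conjecture that noise improves Markov's inequality by a square-root factor. That improvement concerns $e^{-t}$, not the smaller exponential in (1). Our proofs do not use these results.

Section II sets up the problem. Section III proves (1). Section IV treats memoryless priors, and Section V returns to two-stage mixtures.

## II. Background

Logarithms are natural, and lengths are not normalized by $n$. The state alphabet is $\mathcal S=\{0,\dots,d\}$ with $d\ge1$, and the output alphabet $\mathcal X$ is finite. The AVS is

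$$P(\boldsymbol x|\boldsymbol s)=\prod_{i=1}^n p(x_i|s_i).$$

We assume that the probability mass functions (PMFs) $p(\cdot|s)$ are not all equal, and that each letter can be emitted by some state. For a PMF $v$ on $\mathcal S$, put $p_v=\sum_s v(s)p(\cdot|s)$. Throughout, $w$ is a strictly positive PMF on $\mathcal S$, and $I_w$ is the mutual information under $w(s)p(x|s)$. If $w$ is a type of length $n$, its type class is $T_w$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality within such factors.

A code is a function $L:\mathcal X^n\to[0,\infty]$ with $\sum_{\boldsymbol x}e^{-L(\boldsymbol x)}\le1$. Requiring finite, integer bit lengths would add only a bounded amount to $L$. The *saving* of $L$ at $\boldsymbol s$ is

$$G_L(\boldsymbol s)=E[-\ln p_w^n(\boldsymbol X)-L(\boldsymbol X)\mid \boldsymbol s]. \tag{2}$$

For $\boldsymbol s\in T_w$, this equals $nH(p_w)-E[L(\boldsymbol X)|\boldsymbol s]$. The quantity of interest is

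$$\beta_n(w,t)=\max_L\frac{|\{\boldsymbol s\in T_w:G_L(\boldsymbol s)\ge t\}|}{|T_w|}. \tag{3}$$

Write $D_S(v)=D(v\|w)$ and $D_X(v)=D(p_v\|p_w)$. For $0\le\tau\le I_w$, define

$$R_w(\tau)=\min\Big\{\sum_u\alpha_uD_S(v_u):\ \sum_u\alpha_uv_u=w,\ \ \sum_u\alpha_uD_X(v_u)\ge\tau\Big\}, \tag{4}$$

where $\{\alpha_u\}$ is a PMF. This is the minimum of $I(U;S)$ over Markov chains $U-S-X$ with $I(U;X)\ge\tau$. By Carathéodory's theorem, it is attained with at most $d+3$ values of $u$. The function $R_w$ is convex, with $R_w(0)=0$ and $R_w\le\ln|\mathcal S|$. The strong data processing constant is

$$\eta_w=\sup_{v\ne w}\frac{D_X(v)}{D_S(v)}. \tag{5}$$

We have $I_w/H(w)\le\eta_w\le1$ and $R_w(\tau)\ge\tau/\eta_w$. If all $p(x|s)\ge\delta$, convexity of divergence gives $\eta_w\le1-|\mathcal X|\delta$. The following elementary facts are proved in Appendix I.

**Lemma 1:** The map $w\mapsto\eta_w$ is upper semicontinuous on strictly positive PMFs. For each such $w$, at least one of the following holds.

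(A) The supremum in (5) is attained.

(B) Under $w(s)p(x|s)$, some $h$ satisfies $Eh(S)=0$, $Eh(S)^2=1$, and $Ef(X)^2=\eta_w$, where $f(x)=E[h(S)|X=x]$.

For a PMF $q$ on $\mathcal X$, define

$$\phi_q(s)=\sum_xp(x|s)\ln\frac{q(x)}{p_w(x)},\qquad\text{so that}\qquad\langle\phi_q,v\rangle=D_X(v)-D(p_v\|q). \tag{6}$$

We shall use the Gibbs variational formula

$$\ln\sum_sw(s)e^{\psi(s)}=\max_v\,[\langle\psi,v\rangle-D_S(v)], \tag{7}$$

whose unique maximizer is proportional to $we^\psi$.

Finally, let the pairs $(S_i,X_i)$ be independent with law $w(s)p(x|s)$. Given a strictly positive PMF $Q$ on $\mathcal X^n$, put

$$q_i=Q(\cdot|X_1,\dots,X_{i-1}),\qquad\phi_i=\phi_{q_i},\qquad Z=\sum_{i=1}^n\phi_i(S_i). \tag{8}$$

Both converse proofs rest on three properties.

- (P1) $E[Z|\boldsymbol S=\boldsymbol s]$ is the saving of the code $-\ln Q$ at $\boldsymbol s$. This is because the outputs are independent given $\boldsymbol s$.
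- (P2) The function $\phi_i$ is determined by the earlier outputs, and $S_i$ is independent of the earlier pairs.
- (P3) Given $\boldsymbol X$, all the functions $\phi_i$ are fixed, and the states are independent with PMFs $w(s)p(X_i|s)/p_w(X_i)$.

## III. The Exceptional Set of a Type Class

**Theorem 1:** For every $\delta>0$ there are $c,C>0$ with the following property. Let $w$ be a type of length $n$, and suppose that $p(x|s)\ge\delta$ and $w(s)\ge\delta$ for all $x,s$. Then, for $1\le t\le n(I_w-\delta)$,

$$c\,\frac{e^{-nR_w(t/n)}}{\sqrt t}\le\beta_n(w,t)\le C\,\frac{e^{-nR_w(t/n)}}{\sqrt t}. \tag{9}$$

The upper bound also holds for $|B|/|T_w|$ whenever some code has *average* saving at least $t$ over $B\subseteq T_w$.

The best average length over $B$ is the output entropy when the state sequence is uniform on $B$. The theorem therefore also determines, within a constant factor, the size of the largest subset of $T_w$ whose output entropy is at most $nH(p_w)-t$.

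Neither the positivity of $p$ nor the restriction on $t$ can simply be dropped. If $X=S$, any set of at most $e^{nH(w)-t}$ sequences admits saving $t$, so the factor $n^{d/2}$ in the entropy bound is needed. If the $p(\cdot|s)$ are distinct and $t=nI_w$, then $R_w(t/n)=H(w)$. A code matched to one state sequence then gives $\beta_n\ge1/|T_w|\asymp n^{d/2}e^{-nH(w)}$.

For moderate savings, the formula simplifies.

**Corollary 1:** Fix a strictly positive $p$ and a strictly positive rational $w$. For all large $n$ for which $w$ is a type, and all $1\le t\le\sqrt n$,

$$\beta_n(w,t)\asymp e^{-t/\eta_w}/\sqrt t,$$

with constants depending only on $p$ and $w$.

*Proof:* It suffices to show $R_w(\tau)\le\tau/\eta_w+O(\tau^2)$. In case (A), give a maximizer $v$ the weight $\alpha=\tau/D_X(v)$. Give the remaining weight to $(w-\alpha v)/(1-\alpha)$, whose divergence from $w$ is $O(\tau^2)$. In case (B), give equal weights to $w(1\pm\epsilon h)$. The two divergence sums in (4) are then $\epsilon^2/2+O(\epsilon^4)$ and $\eta_w\epsilon^2/2+O(\epsilon^4)$. □

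For example, let each output be a binary state flipped with probability $1/4$, and let $w$ be uniform. Then $\eta_w=1/4$ [1]. The exceptional fraction has order $e^{-4t}/\sqrt t$, whereas the bound of [9] has order $e^{-t}$.

The proof of Theorem 1 needs two lemmas, proved in Appendices II and III. In the rest of this section, constants depend only on $\delta$ unless stated otherwise. Note that both alphabets have at most $1/\delta$ letters. The first lemma is the usual duality for (4), with uniform bounds.

**Lemma 2:** Under the assumptions of Theorem 1, put $\tau=t/n$. Let $\{\alpha_u,v_u\}$ attain (4), with all $\alpha_u>0$. Then $\sum_u\alpha_uD_X(v_u)=\tau$. Moreover, there are $\theta\in[1,C]$ and $g:\mathcal S\to[-C,C]$ such that $\langle g,w\rangle=\theta\tau-R_w(\tau)\ge0$ and

$$\sum_sw(s)e^{\theta\phi_q(s)-g(s)}\le1\quad\text{for every PMF }q, \tag{10}$$

$$v_u(s)=w(s)\exp\{\theta\phi_{p_{v_u}}(s)-g(s)\}\quad\text{for all }u,s. \tag{11}$$

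The second lemma is a local estimate for a type and an additive functional together. The *difference vector* of a function $\phi$ on $\mathcal S$ is $(\phi(s)-\phi(0))_{s=1}^d\in\mathbb R^d$.

**Lemma 3:** Let $S_1,\dots,S_n$ be independent, each taking every state with probability at least $\gamma>0$. Let $\phi_i:\mathcal S\to[-M,M]$ be fixed functions with difference vectors $y_i$. Put $\bar y=n^{-1}\sum_iy_i$ and $V=\sum_i|y_i-\bar y|^2$. Then, for every type class $T$ and every real $z$,

$$\Pr\Big\{\boldsymbol S\in T,\ z\le\sum_i\phi_i(S_i)\le z+1\Big\}\le\frac{C(\gamma,M)}{n^{d/2}\sqrt{1+V}}. \tag{12}$$

Lemma 3 also shows that our baseline agrees with that of [9] up to a constant. Let $P_{T_w}$ be the uniform mixture over $T_w$. Stirling's formula gives $w^n(T_w)\asymp n^{-d/2}$. By (P3) and (12) with $\phi_i=0$,

$$\frac{P_{T_w}(\boldsymbol x)}{p_w^n(\boldsymbol x)}=\frac{\Pr\{\boldsymbol S\in T_w|\boldsymbol x\}}{w^n(T_w)}\le C.$$

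By symmetry, the saving of $-\ln P_{T_w}$ equals $D(P_{T_w}\|p_w^n)$ at every $\boldsymbol s\in T_w$. It therefore lies in $[0,\ln C]$.

*Proof of Theorem 1, upper bound:* Write $R=R_w(t/n)$. Suppose a code has average saving at least $t$ over a nonempty $B\subseteq T_w$. Let $Q$ be the uniform mixture over $B$. The code $-\ln Q$ minimizes the average length over $B$, so its average saving is also at least $t$. Each conditional PMF $q_i$ is a convex combination of the $p(\cdot|s)$. Hence $q_i\ge\delta$ and $|\phi_i|\le\ln(1/\delta)$.

Define $Z$ by (8), and let $\mathcal E_z=\{\boldsymbol S\in T_w,\ z\le Z\le z+1\}$. Since $w^n$ is constant on $T_w$, (P1) gives $E[Z|\boldsymbol S\in B]\ge t$. Thus

$$w^n(B)\le E\big[(Z-t+1)1\{\boldsymbol S\in B\}\big]\le\sum_{j\ge0}(j+1)\Pr(\mathcal E_{t-1+j}). \tag{13}$$

We shall prove that, for $z\ge t-1$,

$$\Pr(\mathcal E_z)\le Cn^{-d/2}t^{-1/2}e^{-nR-\theta(z-t)}. \tag{14}$$

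Substituting this in (13) and dividing by $w^n(T_w)$ gives the upper bound.

Let $y_i,\bar y,V$ be formed from the $\phi_i$ as in Lemma 3. They are functions of $\boldsymbol X$. Consider any functions $\psi_i:\mathcal S\to[-C,C]$, each determined by the earlier outputs, such that $\sum_sw(s)e^{\psi_i(s)}\le1$. Put $Y=\sum_i\psi_i(S_i)$. By (P2), $Ee^Y\le1$.

Now condition on $\boldsymbol X$ and reweight the law of $\boldsymbol S$ by $e^Y/E[e^Y|\boldsymbol X]$. By (P3), the states remain independent, and their probabilities are bounded below by a constant. Applying Lemma 3 to this law and averaging over $\boldsymbol X$ gives

$$E\big[e^Y\sqrt{1+V}\;1_{\mathcal E_z}\big]\le Cn^{-d/2}. \tag{15}$$

Put $b=\theta+2$ and $\kappa=2/b^2$. We apply (15) in two ways, according to the size of $V$.

First take $\psi_i=\theta\phi_i-g$, which is allowed by (10). For $\boldsymbol S\in T_w$ we have $Y=nR+\theta(Z-t)$. Therefore

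$$\Pr(\mathcal E_z,\ V\ge\kappa z)\le Cn^{-d/2}(1+\kappa z)^{-1/2}e^{-nR-\theta(z-t)}. \tag{16}$$

When $V<\kappa z$, the functions $\phi_i$ nearly agree up to additive constants. Their common part cannot yield a saving on a type class, so this case should be much less likely. To prove it, associate with $y\in\mathbb R^d$ the centered function

$$y^\circ(s)=y(s)-\sum_{s'}w(s')y(s'),\qquad y(0)=0.$$

By (6), $\phi_i=y_i^\circ-D(p_w\|q_i)$. Since $|\phi_i(s)|\le\|q_i-p_w\|_1/\delta$, Pinsker's inequality gives $D(p_w\|q_i)\ge c_0|y_i|^2$ for a constant $c_0>0$. For $\boldsymbol S\in T_w$ and any $h\in\mathbb R^d$, we have $\sum_ih^\circ(S_i)=0$. Consequently,

$$\sum_i(y_i-h)^\circ(S_i)=Z+\sum_iD(p_w\|q_i)\ge Z+c_0n|\bar y|^2. \tag{17}$$

Round each coordinate of $\bar y$ toward zero to obtain $\hat h\in n^{-1/2}\mathbb Z^d$. Then $|\hat h|\le|\bar y|\le C$ and $n|\bar y-\hat h|^2\le d$. For each *fixed* possible value $h$ of $\hat h$, take

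$$\psi_i=b(y_i-h)^\circ-\tfrac12b^2|y_i-h|^2.$$

These functions are bounded and determined by the earlier outputs. They satisfy $\sum_sw(s)e^{\psi_i(s)}\le1$ by Hoeffding's lemma. On $\mathcal E_z\cap\{V<\kappa z,\ \hat h=h\}$ we have $\sum_i|y_i-h|^2\le\kappa z+d$, and so (17) gives

$$Y\ge(\theta+1)z+c_0n|h|^2-C.$$

Apply (15) and sum over $h$. Since $\sum_{k\in\mathbb Z^d}e^{-c_0|k|^2}\le C$, we obtain

$$\Pr(\mathcal E_z,\ V<\kappa z)\le Cn^{-d/2}e^{-z}e^{-\theta z}. \tag{18}$$

By Lemma 2, $nR\le\theta t$, so $e^{-\theta z}\le e^{-nR-\theta(z-t)}$. Both $e^{-z}$ and $(1+\kappa z)^{-1/2}$ are at most $Ct^{-1/2}$ when $z\ge t-1$. Adding (16) and (18) proves (14). □

*Proof of Theorem 1, lower bound:* Assume first that $t\ge t_0$, a sufficiently large constant. Take an optimal decomposition in (4) with at most $d+3$ terms, indexed so that $\alpha_0$ is largest. Divide the positions into blocks of lengths $n_u$ with $|n_u-n\alpha_u|\le1$. Encode block $u$ with the memoryless PMF $p_{v_u}$, and let $G$ be the saving of this code.

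Let $\tilde P$ draw the states independently, using $v_u$ in block $u$. By (11), all $v_u(s)\ge c$, and

$$w^n(\boldsymbol s)=\tilde P(\boldsymbol s)\,e^{-nR-\theta(G(\boldsymbol s)-t)}\qquad(\boldsymbol s\in T_w).$$

With $M=4\ln(1/\delta)$, it therefore suffices to prove

$$\tilde P\{\boldsymbol S\in T_w,\ t\le G(\boldsymbol S)\le t+2M\}\ge cn^{-d/2}t^{-1/2}. \tag{19}$$

Let $y_u$ now be the difference vector of $\phi_{p_{v_u}}$. Let $\Delta_u\in\mathbb R^d$ be the vector of counts of states $1,\dots,d$ in block $u$, minus its mean under $\tilde P$. The condition $\boldsymbol s\in T_w$ fixes $\sum_u\Delta_u$ at a vector of bounded norm. Also,

$$G=\sum_un_uD_X(v_u)+\sum_u\langle y_u,\Delta_u\rangle.$$

Hence, on $T_w$,

$$G=t+\xi+\sum_{u\ne0}\langle y_u-y_0,\Delta_u\rangle, \tag{20}$$

where $\xi$ is nonrandom and $|\xi|\le C$.

Put $\sigma^2=\max_{u,s}n_u(y_u(s)-y_0(s))^2$. We claim that $\sigma^2\asymp t$. Pinsker's inequality gives $|y_u|^2\le CD_X(v_u)$. Together with $\alpha_u\le\alpha_0$, this gives $\sigma^2\le Ct$. Conversely, by (11), the bounded function $\ln(v_u/v_0)$ has difference vector $\theta(y_u-y_0)$. Its maximum is nonnegative and its minimum is nonpositive. It follows that

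$$D(v_u\|v_0)\le\max_s\Big|\frac{v_u(s)}{v_0(s)}-1\Big|^2\le C|y_u-y_0|^2.$$

Thus

$$t\le nR\le n\sum_u\alpha_uD(v_u\|v_0)\le C(\sigma^2+1),$$

which proves the claim for large $t_0$.

Relabel so that the maximum defining $\sigma$ occurs at block 1 and state 1. Put $\omega=|y_1(1)-y_0(1)|$. Then $\omega=\sigma/\sqrt{n_1}\le M$, so $n_1\ge ct$. Also $n_0\ge cn\ge c't$. Choose the counts in four steps.

1. For each $u\ge2$, require $|\Delta_u|\le\sqrt{2n_u}$. Each of these independent events has probability at least $1/2$.
2. Choose coordinates $2,\dots,d$ of $\Delta_1$ in $[-\sqrt{n_1},\sqrt{n_1}]$. There are at least $n_1^{(d-1)/2}$ choices.
3. Choose $\Delta_1(1)$ so that the right side of (20) lies in $[t,t+2M]$. This specifies an interval of length $2M/\omega\ge2$, which allows at least $M/\omega$ integer counts. The contributions already fixed are $O(\sigma)$, so the interval lies within $C\sigma/\omega=C\sqrt{n_1}$ of zero.
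4. Choose $\Delta_0$ so that the total type is $w$. Then $|\Delta_0|\le C\sqrt{n_0}$.

Consider a multinomial law with $k$ trials and cell probabilities bounded below. For large $k$, Stirling's formula gives probability at least $ck^{-d/2}$ to every integer count vector within $C\sqrt k$ of its mean. For large $t_0$, this applies to blocks 0 and 1. The probability in (19) is therefore at least

$$c\,n_1^{(d-1)/2}\,\omega^{-1}\,n_1^{-d/2}\,n^{-d/2}=\frac{c\,n^{-d/2}}{\sigma},$$

as required.

It remains to bound $\beta_n$ below by a constant when $t<t_0$. We may take $t_0$ to be the threshold for $\delta/2$. Since $I_w>\delta$, for $n\ge2t_0/\delta$ the case just proved gives $\beta_n(w,t)\ge\beta_n(w,t_0)\ge c$. For smaller $n$, a code matched to one state sequence saves $nI_w\ge t$ on it, so $\beta_n(w,t)\ge|\mathcal S|^{-n}\ge c$. □

## IV. Memoryless Priors and Zero Probabilities

The AVS may also be treated as a single class with the prior $w^n$. As noted in [9], capacity is achieved by a prior of this form. The mixture is then $p_w^n$, so (2) is exactly the saving over the mixture code. Define

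$$\beta^*(w,t)=\sup_n\sup_L\,w^n\{\boldsymbol s:G_L(\boldsymbol s)\ge t\}.$$

By [9, Theorem 2], $\beta^*(w,t)\le e^{-t}$. We now find its order with no positivity assumption on $p$.

For a nonempty $A\subseteq\mathcal S$, let $w_A$ be $w$ conditioned on $A$. Call $(w,p)$ *flat* if the supremum in (5) is attained at $w_A$ for some $A\ne\mathcal S$.

**Theorem 2:** Let $w$ be strictly positive, and let the $p(\cdot|s)$ be not all equal. For $t\ge1$,

$$\beta^*(w,t)\asymp\begin{cases}e^{-t/\eta_w},&\text{if }(w,p)\text{ is flat},\\[2pt] e^{-t/\eta_w}/\sqrt t,&\text{otherwise},\end{cases} \tag{21}$$

with constants depending only on $w$ and $p$. If $p$ is strictly positive, the second case holds. Its lower bound is then attained by strictly positive coding PMFs, with one constant for all $w$ satisfying $\min_sw(s)\ge\delta$, for any fixed $\delta>0$.

Thus the tensorization bound $e^{-t/\eta_w}$ has the right order precisely in the flat case. A source that either displays its state or erases it, with a fixed probability, is flat because $D_X/D_S$ is constant. The proof shows that in the flat case it suffices to bet that the first few states all belong to $A$.

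*Proof:* Put $\theta=1/\eta_w$ and

$$m(q)=\sum_sw(s)e^{\theta\phi_q(s)}.$$

This function is continuous on the closed simplex, with $e^{-\infty}=0$. Equations (5)–(7) give $m(q)\le1$ and identify the cases of equality. If $v$ attains (5) and $q=p_v$, then

$$m(q)=1,\qquad v=we^{\theta\phi_q}. \tag{22}$$

Conversely, if $m(q)=1$, then $v=we^{\theta\phi_q}$ satisfies $q=p_v$ and $D_S(v)=\theta D_X(v)$. For strictly positive $p$, (22) shows that every maximizer has full support. Hence $(w,p)$ is not flat in that case.

*Upper bounds.* Let $B=\{G_L\ge t\}$. Choose a strictly positive PMF $Q\ge e^{-L}/2$, and define $Z$ by (8). Then $E[Z|\boldsymbol S]\ge t-1$ on $B$. By (P2), $Ee^{\theta Z}\le1$. The inequalities of Jensen and Markov give $w^n(B)\le e^{-\theta(t-1)}$, which suffices in the flat case.

Suppose now that $(w,p)$ is not flat. Call two states *adjacent* if they can emit a common letter. The resulting graph is connected. Indeed, a proper component $A$ would give $D_X(w_A)=D_S(w_A)$, and hence flatness.

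We next show that if $m(q)=1$ and $q\ne p_w$, then $\phi_q$ takes distinct finite values at some pair of adjacent states. Suppose otherwise, and put $v=we^{\theta\phi_q}\ne w$. Let $A_j$ be the level sets of $\phi_q$ in the support of $v$. They have disjoint output supports, and $v=\sum_j\alpha_jw_{A_j}$ with $\alpha_j=v(A_j)>0$. Therefore

$$0=D_S(v)-\theta D_X(v)=\sum_j\alpha_j[D_S(w_{A_j})-\theta D_X(w_{A_j})]+(\theta-1)H(\alpha).$$

Every term is nonnegative, so every term vanishes. Since $v\ne w$, we have $A_1\ne\mathcal S$. This would make $(w,p)$ flat, a contradiction.

Let $\iota=\sqrt{-1}$. For strictly positive $q$, define

$$k(q)=\min\{1,(\max\phi_q-\min\phi_q)^2\},$$

$$m(q,\zeta)=\sum_x\Big|\sum_sw(s)p(x|s)e^{(\theta+\iota\zeta)\phi_q(s)}\Big|.$$

We claim that there are $c>0$ and $r\in(0,1]$ such that

$$m(q,\zeta)\le1-c\zeta^2k(q)\qquad(|\zeta|\le r). \tag{23}$$

For nonnegative $a_s$ with sum at most one, comparison of squares gives, for any states $s',s''$,

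$$\sum_sa_s-\Big|\sum_sa_se^{\iota\varphi_s}\Big|\ge a_{s'}a_{s''}[1-\cos(\varphi_{s'}-\varphi_{s''})]. \tag{24}$$

By compactness, it is enough to prove (23) near each point $q_0$ of the closed simplex. There are three cases.

- If $m(q_0)<1$, use $m(q,\zeta)\le m(q)$ and continuity.
- If $m(q_0)=1$ and $q_0\ne p_w$, apply (24) to the adjacent pair found above and a common letter. Near $q_0$, both weights are bounded below, and the absolute difference of the two values of $\phi_q$ is bounded away from zero and infinity.
- If $q_0=p_w$, then $\phi_q$ is small nearby. By connectedness, some adjacent pair has a difference of at least $(\max\phi_q-\min\phi_q)/d$. Apply (24) to that pair.

This proves (23).

Put $K=\sum_ik(q_i)$, a function of $\boldsymbol X$. By (P3), $E[e^{(\theta+\iota\zeta)Z}|\boldsymbol X]$ factors over $i$. Summing over $x_n,x_{n-1},\dots,x_1$ in turn and using (23), we get

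$$E\Big[e^{c\zeta^2K}\,\big|E[e^{(\theta+\iota\zeta)Z}|\boldsymbol X]\big|\Big]\le1\qquad(|\zeta|\le r).$$

The smoothing inequality (28) of Appendix III now gives, for $z\ge0$ and fixed $\kappa>0$,

$$\Pr\{z\le Z\le z+1,\ K\ge\kappa z\}\le Ce^{-\theta z}\int_{-r}^re^{-c\kappa z\zeta^2}d\zeta\le\frac{Ce^{-\theta z}}{\sqrt{1+z}}. \tag{25}$$

To handle small $K$, note that for some constant $C_1$,

$$\sum_sw(s)e^{(\theta+2)\phi_q(s)}\le e^{C_1k(q)}.$$

If $k(q)<1$, this follows from Hoeffding's lemma and $\langle\phi_q,w\rangle\le0$. If $k(q)=1$, it follows from $\phi_q\le\max_x\ln(1/p_w(x))$. Taking $\kappa=1/C_1$ and using (P2) gives

$$\Pr\{Z\ge z,\ K<\kappa z\}\le e^{-(\theta+1)z}.$$

Combining this with (25) and summing over unit intervals, we obtain, for $t\ge2$,

$$w^n(B)\le E(Z-t+2)_+\le Ce^{-\theta t}/\sqrt t.$$

Enlarging $C$ covers $1\le t\le2$.

*Lower bounds.* In the flat case, use the memoryless code with $q=p_{w_A}$. By (22), $\phi_q=\eta_w\ln(1/w(A))$ on $A$. Take $n=\lceil\theta t/\ln(1/w(A))\rceil$. The saving is then at least $t$ on $A^n$, whose weight is at least $w(A)e^{-\theta t}$.

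Suppose next that $(w,p)$ is not flat and that (A) holds, with maximizer $v$. Use the memoryless code $p_v$ with $n=\lceil t/D_X(v)\rceil$. Under $v^n$, its saving is

$$G=\eta_w\sum_i\ln\frac{v(S_i)}{w(S_i)}.$$

The summands are bounded, and they are nonconstant because $(w,p)$ is not flat. Hence $G$ has mean $t+O(1)$ and variance of order $t$. By the Berry–Esseen theorem, for a sufficiently large constant $M$ and all large $t$,

$$v^n\{t\le G\le t+M\}\ge c/\sqrt t.$$

Since $w^n=v^ne^{-\theta G}$ on the support of $v^n$, the lower bound follows. Monotonicity covers bounded $t$.

If (B) holds, use $q=p_w(1+\epsilon f)$ with $\epsilon=\sqrt{2t/(n\eta_w)}$, and let $n\to\infty$. We have

$$\phi_q(s)=\epsilon E[f(X)|s]-\tfrac12\epsilon^2E[f(X)^2|s]+O(\epsilon^3).$$

Since $E[h(S)f(X)]=\eta_w$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(E[f(X)|S])\ge\eta_w^2$. Under $w^n$, the saving therefore converges in law to a normal variable with mean $-t$ and variance at least $2t\eta_w$. Such a variable exceeds $t$ with probability at least $ce^{-t/\eta_w}/\sqrt t$.

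Finally, fix a strictly positive $p$ and restrict to $w\ge\delta$. Then $\eta_w\ge I_w/H(w)$ is bounded below. By (22), maximizers $v$ are bounded below as well. Hence $\operatorname{Var}_v\ln(v/w)\asymp\|v-w\|^2\asymp D_S(v)$ uniformly. All constants in the last two constructions are thus uniform in $w$, and their coding PMFs are strictly positive. □

## V. A Sharp Converse for Two-Stage Mixtures

We return to the hierarchical setting, where the type is unknown. For a prior $\pi$ on all types of length $n$, put $P_\pi=\sum_w\pi_wP_{T_w}$ and $L_\pi=-\ln P_\pi$. Let $F_L(w,t)$ be the fraction of $\boldsymbol s\in T_w$ for which

$$E[L(\boldsymbol X)|\boldsymbol s]\le E[L_\pi(\boldsymbol X)|\boldsymbol s]-t.$$

The proof of [9, Theorem 3] gives $F_L(w,\lambda+t)\le e^{-t}$ outside a set of types of weight at most $e^{-\lambda}$.

**Theorem 3:** Suppose that all $p(x|s)\ge\delta$, and let $\mathcal W=\{w:\min_sw(s)\ge\delta\}$.

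(a) For every $\pi$, every code $L$, and every $\lambda>0$, there is a set of types of $\pi$-weight at most $e^{-\lambda}$ such that every type $w\in\mathcal W$ outside it satisfies

$$F_L(w,\lambda+t)\le C\,\frac{e^{-nR_w(t/n)}}{\sqrt t}\le C\,\frac{e^{-t/\eta_w}}{\sqrt t}$$

for all $1\le t\le n(I_w-\delta)$. The constant depends only on $\delta$.

(b) Suppose also that the vectors $p(\cdot|s)$ are linearly independent. There is $c>0$, depending only on $p$ and $\delta$, with the following property. For each $t\ge1$, all $n\ge n_0(t,p,\delta)$, and every $\pi$, a single code $L$ satisfies

$$F_L(w,t)\ge c\,\frac{e^{-t/\eta_w}}{\sqrt t}\qquad\text{for every type }w\in\mathcal W.$$

Under the rank condition, then, the dependence on $t$ in (a) is the best possible for fixed $\lambda$ and large $n$. This is so for every prior on the classes. The same rank condition is used at the end of [9, Section VI] to estimate the type, and it plays that role here too.

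*Proof:* Write $[\boldsymbol x]$ for the type class of $\boldsymbol x$. Both $P_\pi$ and $p_w^n$ are constant on these classes.

(a) We may assume that $Q=e^{-L}$ is strictly positive, since otherwise every expected length is infinite. Define the PMF $Q_w(\boldsymbol x)=p_w^n([\boldsymbol x])Q(\boldsymbol x)/Q([\boldsymbol x])$. Then

$$L_\pi(\boldsymbol x)-L(\boldsymbol x)=\ln\frac{Q([\boldsymbol x])}{P_\pi([\boldsymbol x])}+\ln\frac{Q_w(\boldsymbol x)}{p_w^n(\boldsymbol x)}.$$

The first term has the same expectation, say $\ell(w)$, under every $\boldsymbol s\in T_w$. By Jensen's inequality, as in [9],

$$\sum_w\pi_we^{\ell(w)}\le\sum_{\boldsymbol x}P_\pi(\boldsymbol x)\frac{Q([\boldsymbol x])}{P_\pi([\boldsymbol x])}\le1.$$

So $\ell(w)\le\lambda$ outside a set of weight at most $e^{-\lambda}$. For such a type, saving $\lambda+t$ over $L_\pi$ at $\boldsymbol s$ implies $G_{-\ln Q_w}(\boldsymbol s)\ge t$. Theorem 1 now applies.

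(b) Put $J=5^{|\mathcal X|}$. For each $w\in\mathcal W$, apply the uniform lower bound of Theorem 2 with saving $t+\ln(J+1)+2$. It supplies a length $m$, a strictly positive PMF $Q$ on $\mathcal X^m$, and a set $B\subseteq\mathcal S^m$. By continuity and Lemma 1, every $w'$ in a neighborhood of $w$ satisfies

$$E\Big[\ln\frac{Q(X^m)}{p_{w'}^m(X^m)}\,\Big|\,\boldsymbol s\Big]\ge t+\ln(J+1)+1\quad(\boldsymbol s\in B),\qquad (w')^m(B)\ge c\,\frac{e^{-t/\eta_{w'}}}{\sqrt t}. \tag{26}$$

By linear independence, the Euclidean distance $|p_w-p_{w'}|$ is a metric on $\mathcal W$. By compactness, there is $\epsilon\in(0,\delta/4]$ such that every closed $\epsilon$-ball lies in one of these neighborhoods. Take a maximal $\epsilon$-separated set $\{w_j\}$. Attach to each $w_j$ a triple $(m_j,Q_j,B_j)$ that satisfies (26) throughout its ball.

Given an output sequence of type $\hat p$, call $j$ *active* if $|\hat p-p_{w_j}|\le2\epsilon$. A volume comparison shows that at most $J$ indices are active. Let $U(x^m|\hat p)$ be the probability of the prefix $x^m$ under the uniform law on the output type class. If any index is active, then $\hat p\ge\delta/2$, so these probabilities are positive for large $n$. Define $L=L_\pi-\ln\rho$, where

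$$\rho(\boldsymbol x)=\frac1{J+1}\Big[1+\sum_{j\ \mathrm{active}}\frac{Q_j(x^{m_j})}{U(x^{m_j}|\hat p)}\Big].$$

The average of $\rho$ over each output type class is at most one. Hence $L$ satisfies Kraft's inequality.

Fix a type $w\in\mathcal W$, and choose $j$ with $|p_w-p_{w_j}|\le\epsilon$. For every $\boldsymbol s\in T_w$, we have $E[|\hat p-p_w|^2\mid\boldsymbol s]\le1/n$. Thus $|\hat p-p_w|\le n^{-1/3}$ with probability $1-o(1)$. On this event, for large $n$, the index $j$ is active and

$$U(x^{m_j}|\hat p)=(1+o(1))\,p_w^{m_j}(x^{m_j}).$$

Off this event, $\rho\ge1/(J+1)$. Since $\ln(Q_j/p_w^{m_j})$ is bounded, (26) gives $E[\ln\rho(\boldsymbol X)|\boldsymbol s]\ge t+1-o(1)$ whenever the prefix of $\boldsymbol s$ belongs to $B_j$. The fraction of such sequences in $T_w$ is $w^{m_j}(B_j)+o(1)$. There are finitely many triples, so all errors are uniform in $w$, $\boldsymbol s$, and $\pi$. This proves (b). □

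## Appendix I
### Proof of Lemma 1

Let $w_k\to w$ and $v_k\ne w_k$, and consider the ratios $D(p_{v_k}\|p_{w_k})/D(v_k\|w_k)$. Pass to a subsequence with $v_k\to v$. If $v\ne w$, the ratios tend to $D_X(v)/D_S(v)\le\eta_w$.

If $v=w$, write $v_k=w_k(1+\epsilon_kh_k)$, where $h_k$ has mean zero and variance one under $w_k$. Along a further subsequence, $h_k\to h$. Taylor expansion shows that the ratios tend to $E(E[h(S)|X])^2$. This is also the limit of $D_X/D_S$ along $w(1+\epsilon h)$, so it is at most $\eta_w$.

Choosing each $v_k$ nearly optimal proves upper semicontinuity. Taking $w_k=w$ and a maximizing sequence proves that (A) or (B) holds. □

## Appendix II
### Proof of Lemma 2

We use the convex envelope method of [17]. Let $\theta$ be a subgradient of $R_w$ at $\tau$. Convexity and $\tau\le I_w-\delta$ give

$$1\le R_w(\tau)/\tau\le\theta\le\delta^{-1}\ln|\mathcal S|.$$

For any decomposition $w=\sum_u\alpha'_uv'_u$, put $\tau'=\sum_u\alpha'_uD_X(v'_u)$. Then

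$$\sum_u\alpha'_u[\theta D_X(v'_u)-D_S(v'_u)]\le\theta\tau'-R_w(\tau')\le\theta\tau-R_w(\tau).$$

For an optimal decomposition, the left side is $\theta\tau'-R_w(\tau)$ with $\tau'\ge\tau$. Hence $\tau'=\tau$, and equality holds.

The upper concave envelope of $\theta D_X-D_S$ thus has value $\theta\tau-R_w(\tau)$ at $w$. Since $w$ is interior, the envelope has a supporting affine function there, which we write as $\langle g,v\rangle$. We obtain $\langle g,w\rangle=\theta\tau-R_w(\tau)$ and

$$\theta D_X(v)-D_S(v)\le\langle g,v\rangle\quad\text{for all }v, \tag{27}$$

with equality at each $v_u$.

By (6) and (27), $\langle\theta\phi_q-g,v\rangle-D_S(v)\le0$ for all $q$ and $v$. Equality holds at $q=p_{v_u}$ and $v=v_u$. Formula (7) now gives (10) and (11). Averaging (11) over $u$ yields

$$e^{g(s)}=\sum_u\alpha_u\exp\{\theta\phi_{p_{v_u}}(s)\}.$$

Since $|\phi_{p_{v_u}}|\le\ln(1/\delta)$, we have $|g|\le\theta\ln(1/\delta)$. □

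## Appendix III
### Proof of Lemma 3

We use Fourier smoothing in the manner of Esseen [8]. For $0<r\le1$ and real $a$,

$$1\{0\le a\le1\}\le\frac2r\int_{-r}^r\Big(1-\frac{|\zeta|}r\Big)e^{\iota\zeta a}\,d\zeta. \tag{28}$$

Indeed, the integral is a Fejér kernel. It is nonnegative everywhere and is at least $r\cos1>r/2$ for $|a|\le1$.

Let $N\in\mathbb Z^d$ count the states $1,\dots,d$. Let $\chi(\xi,\zeta)$ be the characteristic function of $(N,\sum_i\phi_i(S_i))$. Take $r=\min\{1,1/(2M)\}$. For $\xi\in[-\pi,\pi]^d$ and $|\zeta|\le r$, every coordinate of $\xi+\zeta y_i$ lies in $[-\pi-1,\pi+1]$. On this interval, $1-\cos a\ge ca^2$.

Apply (24) to state 0 and the state whose coordinate of $\xi+\zeta y_i$ is largest in absolute value. The $i$th factor of $\chi$ then has modulus at most $1-c|\xi+\zeta y_i|^2$. Therefore

$$|\chi(\xi,\zeta)|\le\exp\Big\{-c\sum_i|\xi+\zeta y_i|^2\Big\}=\exp\{-cn|\xi+\zeta\bar y|^2-c\zeta^2V\}.$$

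By Fourier inversion on $\mathbb Z^d$ and (28), the probability in (12) is at most

$$C\int_{-r}^r\int_{[-\pi,\pi]^d}|\chi(\xi,\zeta)|\,d\xi\,d\zeta\le Cn^{-d/2}\int_{-r}^re^{-c\zeta^2V}d\zeta\le\frac{C}{n^{d/2}\sqrt{1+V}}.$$

The constants depend only on $\gamma$ and $M$, since $d+1\le1/\gamma$. □

## References

[1] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.

[2] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 629–637, 1975.

[3] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[4] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.

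[5] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, pp. 1–13, 1985.

[6] A. De, E. Mossel, and J. Neeman, "Majority is stablest: Discrete and SoS," arXiv:1211.1001, 2012.

[7] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, pp. 969–993, 2018.

[8] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[9] M. Feder and N. Merhav, "Hierarchical universal coding," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1354–1364, 1996.

[10] J. Liu, "Dispersion bound for the Wyner–Ahlswede–Körner network via a semigroup method on types," *IEEE Trans. Inform. Theory*, vol. 67, no. 2, 2021.

[11] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses of coding theorems," *IEEE Trans. Inform. Theory*, vol. 66, no. 2, 2020.

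[12] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inform. Theory*, vol. 41, pp. 714–722, 1995.

[13] Y. Oohama, "Exponential strong converse for one helper source coding problem," *Entropy*, vol. 21, art. 567, 2019.

[14] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

[15] M. Talagrand, "The missing factor in Hoeffding's inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 31, pp. 689–702, 1995.

[16] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf. on Communication, Control, and Computing*, 1999, pp. 368–377.

[17] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 493–501, 1975.
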